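# Fractional Bounds on the Number of Critical Regions in Explicit MPC of the Input-Constrained Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reported numbers of critical regions for the input-constrained double integrator equal $2N^2+1$ for the horizons $N=2,\dots,7$. We show that the true growth is faster than quadratic and slower than cubic. We assume symmetric input bounds, no state or terminal constraints, and fixed weights that penalize the position and satisfy a sign condition met by the usual choices. The number of regions in the state plane then lies between constant multiples of $N^{2.42}$ and $N^{2.56}$. The cause is an interaction between sampling and Fuller's chattering phenomenon. With the Riccati terminal weight, the feedback law needs at least a constant times $N^{1.42}$ convex pieces, however regions are merged.

*Key words:* Predictive control; Multi-parametric programming; Input saturation; Chattering; Complexity

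## 1 Introduction

Our interest in counting critical regions comes from explicit Model Predictive Control (MPC). A constrained linear quadratic problem is there solved off-line as a multi-parametric quadratic program (mp-QP), with one affine solution for each critical region (Bemporad *et al.*, 2002). The algorithm of Tøndel *et al.* (2003) steps from region to region, so the number of regions governs its cost. Its benchmark is the double integrator with a bounded input. For the horizons $N=2,\dots,7$, Table 1 of that paper lists 9, 19, 33, 51, 73 and 99 regions, against the $3^N$ candidates examined by the method of Seron *et al.* (2000). These counts are exactly $2N^2+1$. The three remaining entries are smaller, presumably because a bounded set of states was explored. We ask whether the number of regions in the whole plane really is quadratic in $N$.

General results do not decide this. Parametric QPs can have exponentially many regions even with one parameter (Gärtner *et al.*, 2012; Mairal and Yu, 2012; Li *et al.*, 2026), but these constructions use data designed for the purpose. Mönnigmann (2019) showed that each active set for horizon $N+1$ extends one for horizon $N$, and we use this structure throughout. Lamakani and Pistikopoulos (2026) compare sampled and continuous-time partitions on examples. We know of no earlier superquadratic lower bound or subcubic upper bound for the benchmark.

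This paper proves that, under Assumption 1 below, the number of regions lies between constant multiples of $N^{2.42}$ and $N^{2.56}$. The proof rests on three observations. (i) Read backwards in time, an optimal input sequence consists of saturated runs whose lengths grow by a factor tending to $\rho\approx4.13$. This is the constant found by Fuller (1963) in continuous time; see also Zelikin and Borisov (1994). (ii) Along a region boundary, the next switching time moves in one direction while the current switch has an unsaturated input, and in the opposite direction otherwise. (iii) The resulting folds multiply faster than the runs lengthen. For the Riccati terminal weight we also bound the size of the feedback law from below. We do not determine the exact exponent, nor prove that one exists.

## 2 From MPC to an Arrangement of Curves

Consider the system

$$x(t+1)=Ax(t)+Bu(t),\qquad A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad x=\begin{bmatrix}y\\v\end{bmatrix},\tag{1}$$

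and, for $x(0)=x\in\mathbb R^2$, the problem

$$V_N(x)=\min_{|u(t)|\le1}\ \frac12x(N)^TPx(N)+\frac12\sum_{t=0}^{N-1}\big(x(t)^TQx(t)+ru(t)^2\big).\tag{2}$$

Let $R_N$ be the number of its full-dimensional critical regions. The following is assumed throughout.

**Assumption 1** *The weights do not depend on $N$, and $r>0$, $Q\succeq0$, $P\succ0$, $Q_{11}>0$, $Q_{12}\ge0$, $P_{12}\ge0$.*

This covers the models $A=\left[\begin{smallmatrix}1&T_s\\0&1\end{smallmatrix}\right]$, $B=[\nu T_s^2\ \ T_s]^T$ with $\nu\ge0$, a symmetric input bound, a diagonal state weight that penalizes the position, and a positive diagonal or Riccati terminal weight. Indeed, after scaling they take the form (1) with physical position $y+\nu v$, and the Riccati iteration preserves $P_{12}\ge0$ (see Lemma 1).

We scale the cost so that $Q_{11}=1$. We write $|\cdot|$ for the maximum norm. The positive constants $C$ and $\gamma$, and those in $O(\cdot)$, may change from line to line. They never depend on $N$, the stage or the trajectory.

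Index the stages by the number $k$ of steps that remain. With terminal state $\zeta$, the Karush-Kuhn-Tucker conditions read $x_0=\zeta$, $p_0=P\zeta$ and

$$w_k=-B^Tp_k,\quad u_k=\operatorname{sat}(w_k/r),\quad x_{k+1}=A^{-1}(x_k-Bu_k),\quad p_{k+1}=Qx_{k+1}+A^Tp_k,\tag{3}$$

where $\operatorname{sat}$ is the projection on $[-1,1]$. This recursion does not involve $N$. Since (2) has a unique solution, each map $\zeta\mapsto x_k$ is a piecewise affine homeomorphism of the plane, and $p_k=\nabla V_k(x_k)$. We may therefore count regions in the $\zeta$-plane.

**Definition 1** *The **pattern** of $\zeta$ is the sequence with $\sigma_k=\operatorname{sign}w_k$ if $|w_k|\ge r$, and $\sigma_k=0$ otherwise. The **switching curves** are $\Gamma_k^\pm=\{\zeta\mid w_k=\pm r\}$.*

The optimal active set for horizon $N$ is given by $(\sigma_0,\dots,\sigma_{N-1})$.

Put $q=\frac16+Q_{22}-Q_{12}$ and $G(t)=t^3/6-qt$. If $u_k,u_{k+1},\dots$ are replaced by zero, summing (3) gives $w_i=\varphi_k(i)$ for $i\ge k$, where

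$$\begin{gathered}\varphi_k(k+t)=w_k+a_kt+b_kt^2/2+c_kt^3/6,\\ b_k=-y_k,\qquad c_k=v_k,\qquad a_k=-p_k^1+(Q_{12}-\tfrac12)b_k-qc_k,\end{gathered}\tag{4}$$

and $p_k^1$ is the first component of $p_k$. The input $u_k$ acts by replacing $v_k$ with $v_k-u_k$. Along the true trajectory, therefore,

$$w_k=\varphi_k(k),\qquad\varphi_{k+1}(t)=\varphi_k(t)-u_kG(t-k).\tag{5}$$

**Lemma 1** *There is $\alpha>0$ such that the following hold for all $k$.*

*(a) The Hessian $\Pi$ of each quadratic piece of $V_k$ satisfies $\Pi\succeq\alpha I$ and $\Pi_{12}\ge0$.*

*(b) In the $x_k$-plane, $\Gamma_k^\pm$ is the graph of a nonincreasing piecewise affine function $v(y)$ with $|v(0)|\le r/\alpha$. Along it, with $s=-y$,*

$$\frac{d}{ds}\varphi_k(k+t)=\frac{\det\Pi}{\Pi_{22}}\,t+\Big(\frac{t^2}2+(Q_{12}-\tfrac12)t\Big)+\frac{\Pi_{12}}{\Pi_{22}}\,G(t).\tag{6}$$

*(c) For every $K$ there is $C$ such that $|x_k|\le K$ implies $|x_i|,|p_i|\le C$ for $i\le k$, and $\sigma_i=0$ for $i\le k-C$.*

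*(d) For every $M$ there are $j_0,K$ such that $|p_k|\ge M|x_k|$ whenever $k\ge j_0$ and $|x_k|\ge K$.*

**Proof:** (a) The Hessians satisfy $\Pi_0=P$ and

$$\Pi_{k+1}=Q+A^T\tilde\Pi_kA,\qquad\tilde\Pi_k=\begin{cases}\Pi_k,&\sigma_k\ne0,\\(\Pi_k^{-1}+BB^T/r)^{-1},&\sigma_k=0.\end{cases}\tag{7}$$

In the second case $\tilde\Pi_{12}=r\Pi_{12}/(r+\Pi_{22})$. Also $(A^T\tilde\Pi A)_{12}=\tilde\Pi_{11}+\tilde\Pi_{12}$, so the off-diagonal entry stays nonnegative. Since $Q_{11}>0$, the cost of two consecutive stages is a positive definite form in the initial state and the inputs. This bounds $\Pi_k$ from below for $k\ge2$, and $P\succ0$ does so for $k\le1$.

(b) Use $dp=\Pi\,dx$, $\nabla V_k(0)=0$ and (a). On the curve, $dv/ds=\Pi_{12}/\Pi_{22}$ and $-dp^1/ds=\det\Pi/\Pi_{22}$.

(c) All states in a ball can be steered to zero in a fixed number of steps by admissible inputs that are linear in the state. Hence $V_i(x)\le C|x|^2$ on each ball, uniformly in $i$, and by convexity $|\nabla V_i(x)|\le C|x|$ there. The values $V_i(x_i)\ge\alpha|x_i|^2/2$ are nondecreasing in $i$, so the $x_i$ with $i\le k$ are bounded. The two-stage bound gives $V_i(x_i)-V_{i-2}(x_{i-2})\ge\gamma V_i(x_i)$. Thus $x_i$ and $p_i$ decay geometrically in $k-i$.

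(d) Let $x=x_k$. For $i<j_0\le k$ we have $x_{k-i}=A^ix$ up to an error bounded in terms of $j_0$. Hence

$$x^Tp_k\ge V_k(x)\ge\tfrac14\sum_{i<j_0}\big(y+(i+Q_{12})v\big)^2-C(j_0).$$

The smallest eigenvalue of this quadratic form tends to infinity with $j_0$. Choose $j_0$ and then $K$. □

For a fixed pattern, (3) is affine in $\zeta$. The interiors of the critical regions therefore correspond to the components of the complement of the curves $\Gamma_k^\pm$, $k<N$, and these components are convex polygons.

**Example 1.** Let $Q=\operatorname{diag}(1,0)$. By (5) and (6), each $w_i$ with $i>j$ runs from $-\infty$ to $+\infty$ along $\Gamma_j^\pm$. Any two curves with different indices therefore meet. Suppose the curves are in general position, meaning that there are finitely many intersection points and none lies on three curves. Euler's formula then gives

$$R_N=1+2N+\#\{\text{intersection points}\}\ \ge\ 1+2N+4\tbinom N2=2N^2+1.$$

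The tabulated value $2N^2+1$ is thus the count when every such pair of curves meets exactly once. □

## 3 Background on Fuller's Problem

The results of this section are classical (Fuller, 1963; Zelikin and Borisov, 1994). We prove them in the form that we need. Let

$$\Delta=\{z=(a,b,c)\ge0\mid a+b/2+c/6=1/24\},\qquad f_z(t)=at+bt^2/2+ct^3/6-t^4/24.$$

The quartic $f_z$ is the continuous-time switching function on a saturated run of unit length. We have $f_z(1)=0$, and $f_z(t)\ge t^3(1-t)/24$ on $[0,1]$. The next run is described by

$$-f_z(1+t)-t^4/12=a't+b't^2/2+c't^3/6-t^4/24,\tag{8}$$

where

$$a'=\tfrac16-a-b-\tfrac c2\in[\tfrac1{24},\tfrac18],\qquad b'=\tfrac12-b-c\in[\tfrac14,\tfrac12],\qquad c'=1-c\in[\tfrac34,1].$$

The polynomial (8) has one positive zero $\lambda(z)$, and $3<\lambda(z)<6$. Define $T:\Delta\to\Delta$ by $T(z)=(a'/\lambda^3,b'/\lambda^2,c'/\lambda)$.

Let $\rho=4.1301\ldots$ be the root greater than 1 of $\rho^4-3\rho^3-4\rho^2-3\rho+1$, and put

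$$g=(1+1/\rho)^3=1.91642\ldots,\qquad\kappa=\frac{8g}3\Big(\frac{\rho^2+1}{\rho^2-1}\Big)^2=6.46272\ldots\tag{9}$$

**Lemma 2** *Every orbit $(z_m)_{m\in\mathbb Z}$ of $T$ is constant and equal to one point $z^*$. At this point $\lambda=\rho$ and $1/(3a')=\kappa$.*

**Proof:** Let $E(z)=ac-b^2/2$. Expansion gives $a'c'-b'^2/2=E(z)$, so $E(Tz)=E(z)/\lambda^4$. Since $E$ is bounded on $\Delta$, it vanishes on the orbit. Also $c>0$ on the orbit. Put $\mu=b/c^2$ and $\varrho=(1-c)/c\ge3$, so that $a=\mu^2c^3/2$. The equation of $\Delta$ and the next value $\mu'$ of $\mu$ become

$$12\mu^2+12\mu(1+\varrho)=(1+\varrho)^2(\varrho-3),\qquad\mu'=\tfrac12-(\tfrac12+\mu)/\varrho^2.$$

Hence $0\le\mu\le\frac12$ on the orbit. On this interval the first equation determines $\varrho$, with $0\le d\varrho/d\mu\le6$. It follows that $-\frac19\le d\mu'/d\mu\le\frac49$, so $\mu\mapsto\mu'$ is a contraction and the orbit sits at its fixed point. There $2\mu=(\varrho^2-1)/(\varrho^2+1)$, and the first equation gives $\varrho=\rho$. Finally $\lambda=c'/c=\rho$, and $a'=\mu^2c'^3/2$ with $c'=\rho/(1+\rho)$. □

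## 4 Characterization of the Switches

**Definition 2** *Stage $k$ is a **switch** if the closed interval between $w_k$ and $w_{k+1}$ meets $[-r,r]$. The switch is **large** if $k\ge j_0$ and $|x_k|\ge K$.*

Here $j_0$ and $K$ come from Lemma 1(d) with a large $M$. We may increase $K$ further, and we take $K>r/\alpha$.

Let $H(t)=(t^2-\frac14)(t^2-\frac14-12q)/24$. Then $H(\frac12)=0$ and $H(t+\frac12)-H(t-\frac12)=G(t)$. Suppose that, for a sign $\varepsilon$ and a quartic $F$,

$$\varepsilon\varphi_i(t)=F(t)+H(t-i+\tfrac12).\tag{10}$$

Then $\varepsilon w_i=F(i)$. If $F(i)\ge r$, then (5) shows that (10) also holds at $i+1$. Each saturated run is thus described by a single quartic.

**Lemma 3** *Let $k$ be a large switch and $\varepsilon=\operatorname{sign}a_k$. There are quartics $F_m$, points $z_m\in\Delta$ and numbers $k=\tau_0<\tau_1<\cdots$ with the following properties. Here $h_m=\tau_{m+1}-\tau_m$, $k_0=k+1$, and $k_m$ is an integer nearest to $\tau_m$ for $m\ge1$.*

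*(a) $F_m(\tau_{m+1})=0$, and coefficientwise, with a constant independent of $K$,*

$$h_m^{-4}F_m(\tau_m+h_mt)=f_{z_m}(t)+O(1/h_m).$$

*(b) For $k_m<i\le k_{m+1}$, (10) holds with $F_m$ and the sign $(-1)^m\varepsilon$. For $k_m<i<k_{m+1}$, $F_m(i)>r$.*

*(c) For $m\ge1$, with $\theta_m=\frac12\operatorname{sat}(F_{m-1}(k_m)/r)$,*

$$F_m(t)=-F_{m-1}(t)-H(t-k_m+\tfrac12)-H(t-k_m-\tfrac12)+2\theta_mG(t-k_m).\tag{11}$$

*(d) $h_0$ is within a constant factor of $\max(|a_k|^{1/3},|b_k|^{1/2},|c_k|)$, and $3<h_{m+1}/h_m<6$. As $m\to\infty$, $z_m\to z^*$ and $h_{m+1}/h_m\to\rho$, uniformly over all large switches.*

**Proof:** We first determine the signs of the coefficients in (4), omitting the index $k$. By (5), $w_{k+1}-w=a+O(|x|)$, so at a switch $|w|\le|a|+O(|x|)$. Both $p^1$ and $p^1_{k+1}$ equal $-a+O(|x|)$. Lemma 1(d) therefore gives

$$|a|\ge(M-C)|x|.\tag{12}$$

By the symmetry $\zeta\mapsto-\zeta$, assume $a>0$. For large $M$ we have $a\ge24|x|$, $|w|\le3a/2\le2|p^1|$ and $p^1,p^1_{k+1}<0$. We claim that

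$$c\ge-r/\alpha-1,\qquad b\ge-2|c|.\tag{13}$$

At one of the stages $k,k+1$ we have $w\le r$. Suppose that $v<-r/\alpha$ at that stage. Write $p=\bar\Pi x$, where $\bar\Pi$ is the mean Hessian on the segment $[0,x]$. Then $\bar\Pi_{12}y=-w-\bar\Pi_{22}v>0$, so $y>0$. This gives $\alpha v^2\le x^Tp=yp^1-vw<r|v|$, a contradiction. The first bound follows because $|v_{k+1}-v_k|\le1$. The second follows from $yp^1\ge vw\ge-2|v||p^1|$ at stage $k$.

Next we construct the first run. Let $h$ be the positive root of $a+b^+h/2+c^+h^2/6=h^3/24$, where $b^+,c^+$ are the positive parts, and put $z_0=(a/h^3,b^+/h^2,c^+/h)$. By (13), $h$ has the size stated in (d), and it is large when $K$ is.

Define $F_0$ by (10) at $i=k+2$. Then $F_0(k+t)$ differs from $\varphi_k(k+t)-t^4/24$ by a cubic with bounded coefficients. By (13) and $w=O(a)$, we get $h^{-4}F_0(k+ht)=f_{z_0}(t)+O(1/h)$. Since $f_{z_0}'(1)\le-1/24$, $F_0$ has a simple zero $\tau_1=k+h+O(1)$, which proves (a) for $m=0$.

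For $t\ge2$ we have $w+at\ge at/4$. Also $|c|t^2\le at/8+|c|t^3/12$, because $a\ge24|c|$. With (13) this gives, for $2\le t\le h$,

$$F_0(k+t)\ge\tfrac18\big(at+b^+t^2/2+c^+t^3/6\big)-Ct^4\ge ht^3/192-Ct^4.$$

The right side exceeds $r$ for $2\le t\le\gamma h$. On $[k+\gamma h,\tau_1-\frac12]$, the bound $F_0>r$ follows from (a), the lower bound on $f_{z_0}$ and its slope at 1. This proves (b) for $m=0$.

For the induction, define $F_m$ by (10) at $i=k_m+1$ with the sign $(-1)^m\varepsilon$. Then (5) gives (11). Hence $h_{m-1}^{-4}F_m(\tau_m+h_{m-1}t)$ equals the polynomial (8) for $z_{m-1}$, up to $O(1/h_{m-1})$. Its coefficients of $t,t^2,t^3$ are positive, its leading coefficient is $-1/24$, and $F_m(\tau_m)=O(1)$. Thus, exactly,

$$F_m(\tau_m+t)=F_m(\tau_m)+\tilde h^4f_{z_m}(t/\tilde h)$$

for some $z_m\in\Delta$ and $\tilde h$, with

$$z_m=T(z_{m-1})+O(1/h_{m-1}),\qquad\tilde h/h_{m-1}=\lambda(z_{m-1})+O(1/h_{m-1}).$$

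There is a simple zero at $t=h_m=\tilde h+O(\tilde h^{-3})$. This proves (a) with a constant that does not grow with $m$. The bound $\tilde h^4f_{z_m}(t/\tilde h)\ge t^3(\tilde h-t)/24$ proves (b).

Finally, suppose that $z_m$ stays away from $z^*$ along a sequence of large switches and indices $m\to\infty$. Shift these indices to zero and pass to a limit. Since $h_m\ge3^m$, we obtain an orbit of $T$ that contradicts Lemma 2. □

By (b) and (d), applied to its first large switch, a trajectory has only $O(\log N)$ large switches below stage $N$.

## 5 Folding of the Switching Curves

**Definition 3** *For $j\ge j_0$, the **tails** of $\Gamma_j^\pm$ are the two unbounded arcs on which $|x_j|\ge K$.*

Fix a tail and parametrize it by $s$ as in Lemma 1(b). A dot denotes $d/ds$, which exists except at isolated points. Lemma 3 applies with $k=j$ at each point of the tail. By (12), $\varepsilon$, $u_j$ and $u_{j+1}$ are constant on the tail, so $\dot F_0=\varepsilon\dot\varphi_j$.

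All $F_m$ and $\tau_m$ are continuous in $s$. Indeed, the zeros are simple, and when $\tau_m$ is a half-integer, (11) gives the same result for both choices of $k_m$.

**Definition 4** *The only **piece** of level 0 is the interior of the tail. The pieces of level $m\ge1$ are the intervals left when the points with $|F_{m-1}(k_m)|=r$ are deleted from a piece of level $m-1$. They are its **children**. A piece of level $m\ge1$ is **free** if $|F_{m-1}(k_m)|<r$ on it, and **saturated** otherwise. A free piece is **complete** if $\theta_m$ takes all values in $(-\frac12,\frac12)$. The **sweep** of a piece of level $m$ is the interval covered on it by $\tau_{m+1}$.*

The deleted points are those where the interior of the tail meets a curve $\Gamma_i^\pm$ with $i>j$.

Put $\eta=10^{-4}$. Since $|F_{m-1}'(\tau_m)|\ge\gamma h_{m-1}^3$, we may take $K$ so large that $|\tau_m-k_m|<\eta/2$ on free pieces. On a saturated piece, $\tau_m$ stays between two consecutive integers and $F_m+F_{m-1}$ does not depend on $s$.

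**Lemma 4** *On a piece of level $m$, the derivatives $\dot\tau_{m+1}$ and $\dot F_m(k_{m+1})$ are nonzero and have a common constant sign. For $m\ge1$,*

$$\dot\tau_{m+1}=\kappa_m\dot\theta_m\ \text{ on free pieces},\qquad\dot\tau_{m+1}=-g_m\dot\tau_m\ \text{ on saturated pieces},\tag{14}$$

*where $2\le\kappa_m(s)\le C$ and $0<g_m(s)\le C$. There is $m_0\ge2$, the same for all tails, such that for $m\ge m_0$ we have $|\kappa_m-\kappa|\le\eta$ and $g_m\le g+\eta$, and also $g_m\ge g-\eta$ if the parent is free.*

**Proof:** Call a cubic $f$ *$m$-regular* if it has no zero in $[\tau_m+h_m/2,\infty)$ and

$$\frac{|f(t')|}{(t'-\tau_m)^3}\le\Big(1+\frac\eta4\Big)\frac{|f(t)|}{(t-\tau_m)^3}\qquad\text{for }t'\ge t\ge\tau_m+h_m/2.$$

We show by induction that $\dot F_m$ is $m$-regular, with a sign that is constant on each piece.

For $m=0$ and large $K$, each of the three terms in (6) is zero or positive and regular, and the middle one is not zero. On a saturated piece, $\dot F_m=-\dot F_{m-1}$. Regularity is inherited because $(t'-\tau)/(t-\tau)$ is nondecreasing in $\tau$.

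On a free piece, (11) gives

$$\dot F_m(t)=-\dot F_{m-1}(t)+2\dot\theta_mG(t-k_m),\qquad2\dot\theta_m=\dot F_{m-1}(k_m)/r.$$

For $t\ge\tau_m+h_m/2$, the induction hypothesis gives $|\dot F_{m-1}(t)|\le Ch_m^{-3}(t-k_m)^3|\dot F_{m-1}(k_m)|$. Hence, in this range,

$$\dot F_m(t)=2\dot\theta_mG(t-k_m)\big(1+O(h_m^{-3})\big).\tag{15}$$

This cubic is $m$-regular and has the sign of $\dot F_{m-1}(k_m)$, which completes the induction.

By implicit differentiation and Lemma 3(a),

$$\dot\tau_{m+1}=\frac{\dot F_m(\tau_{m+1})}{|F_m'(\tau_{m+1})|},\qquad|F_m'(\tau_{m+1})|=h_m^3\big(a'(z_m)+O(1/h_m)\big).$$

This proves the first claim. On a free piece, (15) gives $\kappa_m=1/(3a'(z_m))+O(1/h_m)$, and $1/(3a')\in[\frac83,8]$. On a saturated piece,

$$g_m=\frac{\dot F_{m-1}(\tau_{m+1})}{\dot F_{m-1}(\tau_m)}\cdot\frac{|F_{m-1}'(\tau_m)|}{|F_m'(\tau_{m+1})|}.$$

The first factor is positive and at most $(1+\eta/4)(1+h_m/h_{m-1})^3$. If the parent is free, it equals $(1+h_m/h_{m-1})^3+O(1/h_{m-1})$ by (15). The second factor is bounded and tends uniformly to $\rho^{-3}$. Lemmas 2 and 3(d) give the remaining claims. □

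The opposite signs in (14) are the source of the folds. While $\tau_m$ increases through a free parent, $\tau_{m+1}$ alternately advances by about 6.46 and retreats by about 1.92.

By Lemma 4, the children of a piece are alternately free and saturated. Each free child belongs to its own integer within $\eta$ of the sweep. Call an integer *inner* if it lies in the sweep at distance more than $\eta$ from the ends. Every inner integer gives a complete child.

**Lemma 5** *Every tail contains a complete piece $I$ of level 1 on which $|x_j|\le C$ and $\tau_m-j\le C\cdot4.14^m$ for all $m$. The number $n_m$ of complete pieces of level $m$ in $I$ is at least $\gamma(3+\sqrt{21})^m$.*

**Proof:** By Lemmas 1(c) and 3(d), $h_0=\tau_1-j$ runs from a bounded value to infinity along the tail. Let $I$ be the first complete piece of level 1. Then $h_0\le C$ on $I$, and the two bounds follow from Lemma 3(d). Since $\kappa_m\ge2$, every complete piece has a complete child, so $n_m\ge1$. It remains to prove

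$$n_{m+2}\ge6n_{m+1}+12n_m\qquad(m\ge m_0).\tag{16}$$

A complete piece of level at least $m_0$ has a sweep longer than 6.462, and hence at least six complete children. This accounts for the first term. We now find twelve further complete grandchildren of each complete piece $E$ of level $m$.

Orient $E$ so that $\tau_{m+1}$ increases. Take six consecutive inner integers, their complete children $E_0,\dots,E_5$, and the saturated children $S_i$ between $E_{i-1}$ and $E_i$. By (14), $\tau_{m+2}$ rises by $\kappa$ on each $E_i$, with error at most $\eta$. It falls by $g$ on each $S_i$, with error at most $5\eta$.

Let $\chi_i$ be the value of $\tau_{m+2}$ at the start of $E_i$. This is the lower end of the sweeps of both $E_i$ and $S_i$. Each difference $\chi_i-\chi_l$ is within $30\eta=0.003$ of $(i-l)(\kappa-g)$. Modulo 1, the numbers $i(\kappa-g)$, $0\le i\le5$, are in increasing order

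$$0,\quad0.0926,\quad0.1852,\quad0.5463,\quad0.6389,\quad0.7315.$$

On the circle $\mathbb R/\mathbb Z$, the six points $\chi_i$ are therefore more than 0.089 apart, and every arc of length 0.46 contains at least two of them. We draw three conclusions.

- The sweep of $E_i$ has seven inner integers when $\chi_i$ lies in a fixed arc of length $\kappa-6-3\eta>0.46$. This gives two further grandchildren.
- The sweep of $S_i$ has at least one inner integer. It has two unless $\chi_i$ lies in a fixed arc of length $2-g+7\eta<0.085$, which happens for at most one $i$. This gives nine more.
- On one side, the sweep of $E$ extends more than 0.731 beyond the six integers. The adjacent saturated child on that side has a sweep longer than 1.39. This gives one more.

This proves (16), whose characteristic root is $3+\sqrt{21}$. □

**Lemma 6** *Let $\beta=\log9.137/\log4.13<1.56$. A tail of $\Gamma_j^\pm$ meets the curves $\Gamma_i^\pm$ with $j<i<N$ in at most $CN^\beta$ points.*

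**Proof:** Consider pieces of level $m\ge m_0$. A free piece has a sweep of length at most 6.47. For a saturated piece, the length is at most 1.92 times the length of the range of $\tau_m$, and hence at most 1.92. Call a saturated piece *short* if its sweep has length at most 0.99, and *long* otherwise. It is short whenever the range of $\tau_m$ has length at most $\frac12$.

Give free, long and short pieces the weights $1$, $0.3027$ and $0.1601$. The total weight of the children is bounded as follows.

- A free piece has at most seven free children. If it has seven, the outer saturated children have ranges of length below 0.48 and are short. The total is at most $7+6(0.3027)+2(0.1601)$.
- A long piece has at most two free children. If it has two, the outer ranges have total length below 0.93, so at most one outer child is long. The total is at most $2+2(0.3027)+0.1601$.
- A short piece has at most one free child and at most one long child. The total is at most $1+0.3027+0.1601$.

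With fewer free children, the total is smaller even if all saturated children are long. In each case the total is at most 9.137 times the weight of the parent.

At the levels $1\le m<m_0$, sweeps are bounded, so each piece has boundedly many children. A piece of level 1 therefore contains at most $C\cdot9.137^m$ pieces of level $m$.

For each integer $h\ge1$, there are $O(1)$ pieces of level 1 on which $h_0$ takes a value in $[h,h+1]$. On these, $k_m\ge\gamma h\,4.13^m$ by Lemma 3(d). Only levels with $4.13^m\le N/(\gamma h)$ can give an intersection with index below $N$. These intersections are endpoints of pieces of the last such level, so there are at most $C(N/h)^\beta$ of them. Since $\beta>1$, the sum over $h$ is $O(N^\beta)$. □

**Example 1 (cont'd).** Repeated intersections already occur at short horizons. Take $r=0.1$ and the Riccati weight $P\approx\left[\begin{smallmatrix}2.1429&1.2246\\1.2246&1.3996\end{smallmatrix}\right]$. The points $P^{-1}[0.2\ \ {-0.1}]^T$ and $P^{-1}[0\ \ {-0.1}]^T$ lie on $\Gamma_0^+$, in order of increasing $s$. Recursion (3) gives $w_8\approx7.3$ at the first and $w_8\approx-84.2$ at the second. Since $w_8$ runs from $-\infty$ to $+\infty$, $\Gamma_0^+$ meets each of $\Gamma_8^\pm$ at least three times, and by symmetry so does $\Gamma_0^-$. In general position this gives $R_9\ge171$, whereas $2\cdot9^2+1=163$. □

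## 6 Size of the Explicit Solution

**Theorem 1** *Under Assumption 1, there are $\gamma,C>0$, depending only on $Q$, $r$ and $P$, such that the number of full-dimensional critical regions of (2) in $\mathbb R^2$ satisfies*

$$\gamma N^{2.42}\le R_N\le CN^{2.56}\qquad\text{for all }N\ge1.$$

**Proof:** It suffices to consider large $N$.

*Lower bound.* Let $j_0\le j\le N/2$, and take $I$ from Lemma 5 on a tail of $\Gamma_j^+$. Choose $m$ with $4.14^m\ge\gamma N$ and $k_{m+1}<N$ on $I$. Since $3+\sqrt{21}>4.14^{1.42}$, we have $n_m\ge\gamma N^{1.42}$.

By Lemma 1(c), $(\sigma_0,\dots,\sigma_{j-1})$ takes $O(1)$ values on $I$. For each value, the corresponding part of $\Gamma_j^+$ is convex. Hence $I$ is a path of $O(1)$ straight segments in the $\zeta$-plane.

Each complete piece of level $m$ has an inner integer $i<N$. It therefore contains a point with $w_i=0$ and a point with $|w_i|>r$. Translate $I$ by a small generic vector, so that it meets the curves with index below $N$ in finitely many points. The translated path changes region at least $n_m$ times. A segment enters each convex region at most once, so the path visits at least $\gamma N^{1.42}$ regions.

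On the translated path, $x_j$ is bounded and $|w_{j+2}|>r$. By Lemma 1(c), the first nonzero entry of the pattern has its index in $[j-C,j+2]$. Each region is thus counted for $O(1)$ values of $j$. Summing over $j$ gives the lower bound.

*Upper bound.* We charge the regions to the points counted in Lemma 6. This needs two facts about long runs, which hold for a suitable constant $L$.

(i) *If $u_{J+1}=\dots=u_{J+L}=\varepsilon\in\{\pm1\}$, then $|x_k|\ge K$ for all $k\ge J$.* Otherwise $\varphi_J(J+t)$ has bounded coefficients by Lemma 1(c). Then (5) gives $\varepsilon w_{J+L}=O(L^3)-L^4/24$, which is negative for large $L$. We fix such an $L$.

(ii) *If $\sigma_i\ne0$, the pattern has $L$ consecutive equal nonzero entries with indices in $(i+j_0,i+C]$.* By Lemma 1(c), we can make $|x_k|$ as large as we wish by taking $k=i+C_1$ with a constant $C_1>j_0$. A nonzero cubic cannot vanish in each of four disjoint intervals. By compactness, on one of the intervals $[lL+1,(l+1)L]$, $l=0,\dots,3$, the cubic $\varphi_k(k+t)$ has constant sign and modulus at least $\gamma|x_k|$. The claim follows because $w_{k+t}=\varphi_k(k+t)+O(1)$ for $0\le t\le4L$.

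Given a region, let $J\ge j_0$ be the least index with $J+L<N$ and $\sigma_{J+1}=\dots=\sigma_{J+L}\ne0$. By (ii), $J$ exists for all but $O(1)$ regions, and $\sigma_i=0$ for $i<J-C$. Remove from the plane only the curves with indices in $[J,N)$, and let $D$ be the component that contains the region. The pair $(J,D)$ determines the region up to $O(1)$ choices.

By (i), $|x_k|\ge K$ on the closure of $D$ for all $k\ge J$. In particular $D$ is not the whole plane, so $\partial D$ meets one of the removed curves, say $\Gamma$. By Lemma 1(b), $\Gamma$ is not contained in $\partial D$. Take $\zeta^*\in\Gamma\cap\partial D$ that is a limit of points of $\Gamma\setminus\partial D$. A second removed curve must pass through $\zeta^*$, since otherwise $D$ would fill one side of $\Gamma$ near $\zeta^*$. Thus $\zeta^*$ lies on a tail and on a curve of higher index. By Lemma 6 there are $O(N^{1+\beta})$ such points.

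Now fix $\zeta^*$. Either $J=j_0$, or $\sigma_J\ne\sigma_{J+1}$ on $D$, in which case $J$ is a large switch of $\zeta^*$. This leaves $O(\log N)$ values of $J$. For each of them, the indices of the removed curves through $\zeta^*$ are also large switches. These curves cut a small disc about $\zeta^*$ into $O(\log N)$ sectors, one of which lies in $D$. Hence

$$R_N=O(N^{1+\beta}\log^2N)=O(N^{2.56}).\qquad\square$$

The regions found in the lower bound all meet the box $|y|\le CN^2$, $|v|\le CN$ of initial states, and the trajectories used there reach a fixed neighborhood of the origin within the horizon. The growth is therefore not caused by states that are too remote for the controller to regulate.

Only the first input $u_{N-1}$ is applied, and in practice regions with the same first input are merged. The next result limits what merging can achieve.

**Theorem 2** *Let Assumption 1 hold, and let $P$ solve the algebraic Riccati equation. Any cover of $\mathbb R^2$ by convex polygons, on each of which the optimal first input of (2) is affine, has at least $\gamma N^{1.42}$ members.*

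**Proof:** Let $N$ be large. Choose $\omega\in(-r,r)$ such that the curve $\Lambda=\{w_{N-1}=\omega\}$ contains no vertex of a region. On $\Lambda$, the initial state $x_N$ is an invertible affine function of $x_{N-1}$. Each polygon of the cover meets $\Lambda$ in a convex set. It therefore suffices to find $\gamma N^{1.42}$ corners of $\Lambda$ in the $x_{N-1}$-plane.

If $\sigma_0=0$, the Riccati equation gives $p_1=Px_1$, so dropping stage 0 gives another solution of (3). By Lemma 1(c), $\nabla V_j=\nabla V_{j-1}$ on any given ball for all large $j$. The piece $I$ of Lemma 5 and its descendants can thus be taken to be the same for all large $j$, up to a shift of the stages.

There are at least $\gamma N^{1.42}$ complete pieces in $I$ of some level $m+1\ge2$ with $k_{m+1}-j\le N/2$. For each one, choose the shift $j$ so that $k_{m+1}=N-1$. By Lemma 4, the piece then crosses $\Lambda$ transversally, at an interior point of an edge between two regions. Curves of index above $j$ meet the tail in isolated points, so $j$ is the highest index at which the two patterns differ. In particular, the crossing points are distinct. We show that each is a corner of $\Lambda$.

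Fix $l$ with $\sum_{i<l}i^2\ge r$. By (5), $w_{j-i}=-ia_j+O(|x_j|)$ for $1\le i\le l$. By (12), these $l$ inputs are strictly saturated if $M$ was chosen large enough. Then (7) gives $(\Pi_j)_{22}\ge r$. Hence $(\tilde\Pi_j)_{22}\ge r$ on the side where $\sigma_j\ne0$, while $(\tilde\Pi_j)_{22}<r$ on the side where $\sigma_j=0$. Both maps in (7) are injective, so the two values of $\Pi_{N-1}$ differ by a nonzero matrix $X$.

Continuity of $p_{N-1}$ gives $X\dot x_{N-1}=0$ along the edge. By (4) and Lemma 3(b), $\dot y_{N-1}=\pm\dot F_m''(N-1)$. Up to sign, $\dot F_m$ is the cubic (15) of the last level $\le m$ at which the ancestor is free. The error term in (15) is itself a cubic, so the same relative estimate holds for second derivatives. Hence $\dot y_{N-1}\ne0$.

The vectors $\dot x_{N-1}$ and $B$ are therefore independent, and $XB\ne0$. So the gradient $-\Pi_{N-1}B$ of $w_{N-1}$ jumps across the edge, while its component along the edge is continuous and nonzero. The two gradients are not parallel, and $\Lambda$ has a corner. □

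## 7 Conclusions

For the double integrator with a symmetric input bound and weights as in Assumption 1, the number of critical regions lies between constant multiples of $N^{2.42}$ and $N^{2.56}$. The count $2N^2+1$ seen at short horizons is that of switching curves which meet only once. At longer horizons sampling folds the curves, at rates fixed by Fuller's constant and independent of the weights. Timings at short horizons therefore understate the growth of the work of any algorithm that lists all regions.

We have not shown that $\log R_N/\log N$ converges. As a heuristic only, suppose that a sweep of length $\ell$ contains $\ell$ integers on average. The number of pieces would then grow per level by the root $\Theta\approx8.21$ of

$$\kappa\sum_{d\ge1}\Big(\frac{1-\rho^{-d}}{1-\rho^{-1}}\Big)^3\Theta^{-d}=1,$$

which suggests an exponent near $1+\log\Theta/\log\rho\approx2.48$. The exact exponent remains open, as does the corresponding question for longer chains of integrators.
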